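# The Price of Tracking in Online Resource Allocation with Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policies that estimate unknown Bernoulli rewards, compute an optimal vertex of an allocation LP, and track that solution while assigning $N$ homogeneous tasks to $J$ capacitated servers. Wang and You proved logarithmic instance-dependent regret for UCB with direct tracking and left a gap-free guarantee open. We show that, for $J\ge3$, its worst-case regret is $(\kappa_J+o(1))N$, where $\kappa_J=1-J/\lfloor (J+1)^2/4\rfloor$.

We then allow arbitrary estimators and let the policy track the average of its last $w\le\sqrt N$ LP solutions. For fixed capacity shares, the minimax regret has order $\sqrt N+(N/w)^{2/3}(\log 2w)^{1/3}$ if some LP vertex uses at least two servers but not all of them, and order $\sqrt N$ otherwise. In the first case, direct tracking forces regret of order $N^{2/3}$, and a window of order $N^{1/4}\sqrt{\log N}$ is necessary and sufficient to recover $\sqrt N$.

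For distinct means, we also find the optimal logarithmic constant under direct tracking. When the total spare capacity is smaller than every server's capacity, regret can decay exponentially, and we find the optimal exponent.

**Keywords:** resource allocation, direct tracking, regret lower bound, constrained bandit

## 1 Introduction

A platform that learns to allocate tasks often works in three layers. It estimates rewards, solves a linear program, and converts the fractional solution into individual assignments. Wang and You develop this architecture for servers with hard capacities and consider two deterministic rules for the last layer. Cumulative tracking (CT) follows the average of all LP solutions computed so far. Direct tracking (DT) follows only the current one.

With UCB estimates, they prove logarithmic regret for both rules on every instance with distinct means. Their worst-case guarantee, of order $\sqrt{N\log N}$ for fixed $J$, covers only CT. Their Remark 1 observes that a similar theorem for DT would need control over how the LP optimizer moves. Their experiments find severe failures of DT only with heterogeneous customers.

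We show that no such theorem holds, even for homogeneous tasks and even with a different estimator. Under DT, a task spent exploring a server that is later discarded is taken equally from all servers that remain in use, including the most valuable ones. Comparing two nearly identical servers therefore has a constant cost per observation. This cost comes entirely from the execution rule, and it changes the minimax exponent.

### 1.1 Main contributions

We prove four results for the homogeneous Bernoulli model. Throughout, the LP returns a vertex, as it does under the lexicographic convention of Wang and You.

First, we determine the worst-case regret of UCB-DT to first order. It loses $N/4$ with three servers and $(1-O(1/J))N$ with $J$ servers. In the extremal example, it ranks the valuable servers first in every round and never uses them after initialization.

Second, we determine the best worst-case regret attainable by *any* estimator, up to constants depending on the capacity shares. The result covers DT and every averaging window $w\le\sqrt N$. A simple condition on the capacities separates the problems in which tracking is harmless from those in which it adds $(N/w)^{2/3}(\log 2w)^{1/3}$ to the regret.

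Third, we find the optimal instance-dependent constant under DT for distinct means. The classical constant prices exploration at the reward of the marginal server. Under DT, this price becomes the *unweighted average* reward of all servers in use.

Fourth, we treat the case in which the total spare capacity is below every server's capacity. For distinct means, regret can then be exponentially small, and we identify the best exponent among policies with vanishing regret. Here the comparison reverses: DT permits exponential decay on all such instances, while CT does not permit vanishing regret on all of them.

### 1.2 Related work

**Tracking rules.** Garivier and Kaufmann (2016) introduced both rules for best-arm identification, and Degenne et al. (2020) bounded the discrepancy of CT. The closest negative result is due to Degenne and Koolen (2019), who showed that DT can fail to converge to the set of optimal sampling proportions when those proportions are not unique. Our Example 1 exhibits a related effect with targets generated by UCB. Our main lower bounds apply to every adaptive sequence of LP vertices, including sequences that eventually become constant.

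**Constrained bandits.** The model is a special case of bandits with knapsacks (Badanidiyuru et al., 2018). The change-of-measure method of Lai and Robbins (1985) gives optimal logarithmic constants for multiple plays (Anantharam et al., 1987) and for side constraints (Burnetas et al., 2018). Theorem 3(i) is a benchmark of this classical kind, included for comparison. Our index analysis uses KL-UCB (Garivier and Cappé, 2011) and follows Lattimore and Szepesvári (2020, Chapter 10).

**Costly exploration.** The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014). It also arises from restrictions on the policy, such as truthfulness (Babaioff et al., 2014) and switching budgets (Simchi-Levi and Xu, 2019). Our upper bound uses phased elimination (Auer and Ortner, 2010), with confidence levels relaxed as the sample grows in the spirit of Audibert and Bubeck (2009).

**Error exponents.** The exponent in Theorem 4 has the form of the static-allocation rate of Glynn and Juneja (2004). In fixed-budget identification, a uniformly best exponent need not exist (Degenne, 2023). It exists here because one excess assignment to the worst server is already an irreversible error.

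### 1.3 Organization

Section 2 defines the model and the policy classes. Section 3 treats worst-case regret, and Section 4 treats fixed instances. Section 5 concludes. The four theorems are proved in Appendices A–D.

## 2 Model and Regret Benchmark

There are $J\ge2$ servers and $N$ tasks. Server $j$ has integer capacity $c_j=\mu_jN\ge1$, and the normalized spare capacity is $\sigma=\sum_j\mu_j-1>0$. Except in Theorem 1, $\boldsymbol\mu$ is fixed and $N$ ranges over horizons for which every $c_j$ is an integer. Write $\mu_{\min}=\min_j\mu_j$.

The $t$th task assigned to server $j$ yields $Y_{j,t}\sim\mathrm{Bernoulli}(r_j)$, independently over $j$ and $t$. Let $\bar Y_{j,t}$ be the mean of its first $t$ rewards, and let $N_j^n$ be its number of tasks after round $n$. A policy is *admissible* if it respects the capacities and uses only past observations and independent random seeds. It may know $N$ and $\boldsymbol\mu$.

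### 2.1 Full-information benchmark and regret

Define
$$
\mathcal P=\Big\{\boldsymbol p:0\le p_j\le\mu_j,\ \sum_jp_j=1\Big\},\qquad
\operatorname{gap}(\boldsymbol p)=\max_{\boldsymbol p'\in\mathcal P}\boldsymbol r\cdot\boldsymbol p'-\boldsymbol r\cdot\boldsymbol p .
$$
The pathwise loss is $L=N\operatorname{gap}\big((N_j^N/N)_j\big)\ge0$, and the regret is $\mathrm{Reg}_N(\boldsymbol r)=\mathbb E[L]$.

Each vertex of $\mathcal P$ is obtained by filling the servers in some order until the total load is one. In particular, at most one server in its support is unsaturated. Let $V$ be the number of vertices, and let $a$ be the smallest positive coordinate of any vertex. Then $a\le\mu_{\min}$.

### 2.2 Tracking policies

In round $n$, an *estimator* produces an arbitrary score vector from the history and its random seeds. The LP returns a vertex $\boldsymbol v^n$ that maximizes this score. Every vertex is the unique optimizer for some score, so the estimator can choose any vertex it likes.

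With window $w$, the target $\boldsymbol p^n$ is the average of the last $\min\{n,w\}$ vertices. The task goes to the smallest-index server that maximizes the *deficit*
$$
d_j^n=np_j^n-N_j^{n-1}.
$$
The first $J$ assignments may optionally be replaced by one visit to each server. Let $\Pi_w$ denote the resulting class of policies. Thus $\Pi_1$ consists of the DT policies and $\Pi_N$ of the CT policies.

The deficits sum to one. Hence, whenever tracking selects server $j$ in round $n$,
$$
N_j^{n-1}<np_j^n\le c_j. \tag{1}
$$
All these policies are therefore admissible.

The next lemma drives our lower bounds. It says that a policy can nearly fill one server only if its *entire* allocation ends near a single target.

**Lemma 1 (Rigidity).** *Let $K=J+1/a$. Fix a server $i$ and put $D=c_i-N_i^N$. If tracking never selects $i$, then $N\le K(D+1)$. Otherwise, the last round $n$ in which it does satisfies*
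$$
\max_jd_j^n\le D+1,\qquad N-n\le K(D+1),\qquad \max_j|N_j^N-Np_j^n|\le K(D+1).
$$

*Proof.* In the first case $N_i^N\le1$, so $D+1\ge c_i\ge aN$. In the second case $N_i^{n-1}=c_i-D-1$, and so
$$
0<\max_jd_j^n=d_i^n\le D+1-\mu_i(N-n).
$$
This gives the first claim and $N-n\le(D+1)/a$. Since the deficits sum to one, $|d_j^n|\le(J-1)(D+1)$ for every $j$. Finally, $|N_j^N-Np_j^n|\le|d_j^n|+N-n+1$. □

## 3 Worst-Case Regret

### 3.1 UCB with direct tracking

UCB-DT, Algorithm 6 of Wang and You, visits each server once and then applies DT with the scores
$$
C_j^n=\bar Y_{j,N_j^{n-1}}+\sqrt{2\log(n-1)/N_j^{n-1}}.
$$

**Example 1 (The best server is starved).** Let $\boldsymbol\mu=(1/4,1,1)$ and $\boldsymbol r=(1,0,0)$. After initialization, the LP gives $1/4$ to server 1 and $3/4$ to the less-used of the other two servers. That server has deficit at least $3n/4-n/2=n/4$, whereas server 1 has deficit $n/4-1$. By induction, server 1 is never selected again. UCB-DT earns a total reward of $1$, and the benchmark is $N/4$.

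For three servers, this example is asymptotically the worst possible.

**Theorem 1 (Worst-case regret of UCB-DT).** *Let $N\ge J\ge3$. Let $W_J(N)$ be the supremum of the regret of UCB-DT over all capacity vectors and all $\boldsymbol r\in[0,1]^J$. For a universal constant $C$,*
$$
\kappa_JN-2J\le W_J(N)\le\kappa_JN+CJN^{2/3}(\log N)^{1/3},
\qquad \kappa_J=1-\frac{J}{\lfloor(J+1)^2/4\rfloor}.
$$
*The supremum is unchanged if the means are required to be distinct.*

This is compatible with the logarithmic bound of Wang and You, whose constants depend on the gaps.

### 3.2 Arbitrary estimators

Call $\boldsymbol\mu$ *selective* if some vertex of $\mathcal P$ uses at least two servers but not all of them. Equivalently,
$$
J\ge3,\qquad\mu_{\min}<1,\qquad\mu_{\min}\le\sigma. \tag{2}
$$
Indeed, such a vertex saturates a server of share below one, and any server it omits has share at most $\sigma$. Conversely, assume (2). If some $\mu_k\ge1$, fill the smallest server and then server $k$. Otherwise, fill the servers in an order that places the smallest one last.

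**Theorem 2 (Minimax regret of tracking).** *Fix $\boldsymbol\mu$. For all sufficiently large $N$ and all integers $1\le w\le\sqrt N$,*
$$
\inf_{\Pi_w}\ \sup_{\boldsymbol r\in[0,1]^J}\mathrm{Reg}_N(\boldsymbol r)\asymp
\begin{cases}
\sqrt N+(N/w)^{2/3}(\log2w)^{1/3},&\boldsymbol\mu\text{ selective},\\
\sqrt N,&\text{otherwise}.
\end{cases}
$$
*The implied constants and the threshold on $N$ depend only on $\boldsymbol\mu$. The minimax regret over all admissible policies has order $\sqrt N$ in both cases.*

**Corollary 1.** *For fixed selective $\boldsymbol\mu$, the minimax regret under DT is $\Theta(N^{2/3})$. A window $w\le\sqrt N$ permits worst-case regret $O(\sqrt N)$ if and only if $w=\Omega(N^{1/4}\sqrt{\log N})$.*

To see where the rate comes from, suppose that one server is clearly worth filling and another lies within $\Delta$ of the margin. Positive target coordinates are at least $a/w$. By Lemma 1, the policy has two ways to examine the doubtful server. It can leave that server out of its final target and pay a constant for each of about $\Delta^{-2}\log 2w$ observations. Or it can give that server order $N/w$ tasks and risk a loss of $\Delta N/w$. Equating the two costs gives the rate.

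**Remark 1.** The lower bound uses averaging only through the bound $a/w$ on positive coordinates. It therefore applies to direct tracking of any adaptively chosen targets in $\mathcal P$ with that property. Some restriction on the targets is essential, because CT is itself direct tracking of a running average.

## 4 Instance-Dependent Regret

Let $\mathcal R$ be the set of vectors in $(0,1)^J$ with distinct entries. Given $\boldsymbol r\in\mathcal R$, label the servers so that $r_1>\dots>r_J$. The optimal vertex $\boldsymbol p^*$ has support $[s]=\{1,\dots,s\}$, where $s=\min\{k:\mu_1+\dots+\mu_k\ge1\}$. The loss is
$$
L=\sum_{i<s}(r_i-r_s)(c_i-N_i^N)+\sum_{j>s}(r_s-r_j)N_j^N. \tag{3}
$$
In this section, a policy means a sequence of policies indexed by $N$, and $\mathrm{kl}$ denotes Bernoulli relative entropy.

### 4.1 The logarithmic constant

A policy is *consistent* if $\mathrm{Reg}_N(\boldsymbol r)=o(N^\gamma)$ for all $\gamma>0$ and $\boldsymbol r\in\mathcal R$. With $\bar r=(r_1+\dots+r_s)/s$, define
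$$
C^*(\boldsymbol r)=\sum_{j>s}\frac{r_s-r_j}{\mathrm{kl}(r_j,r_s)},\qquad
C^{\rm DT}(\boldsymbol r)=\sum_{j>s}\frac{\bar r-r_j}{\mathrm{kl}(r_j,r_s)}.
$$

**Theorem 3 (Optimal logarithmic constants).** *Fix $\boldsymbol\mu$.*

*(i) Every consistent admissible policy satisfies $\liminf_N\mathrm{Reg}_N(\boldsymbol r)/\log N\ge C^*(\boldsymbol r)$ on $\mathcal R$. One admissible policy has limit $C^*(\boldsymbol r)$ for every $\boldsymbol r\in\mathcal R$.*

*(ii) Every consistent tracking policy with windows $w(N)\le\sqrt N$ satisfies $\liminf_N\mathrm{Reg}_N(\boldsymbol r)/\log N\ge C^{\rm DT}(\boldsymbol r)$ on $\mathcal R$. DT with the KL-UCB scores of Appendix C has limit $C^{\rm DT}(\boldsymbol r)$ for every $\boldsymbol r\in\mathcal R$.*

The constants differ exactly when $1<s<J$. In that case, let $r_{s+1}$ approach $r_s$ with gap $\Delta$. Then $C^*$ grows as $1/\Delta$, while $C^{\rm DT}$ grows as $1/\Delta^2$. The inverse-square dependence in the UCB-DT analysis of Wang and You is therefore necessary.

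### 4.2 Tight capacities

Call $\boldsymbol\mu$ *tight* if $\sigma<\mu_{\min}$. The vertices are then $\boldsymbol\mu-\sigma\boldsymbol e_j$, where $\boldsymbol e_j$ is a coordinate vector. Every policy must give server $j$ at least $b_jN$ tasks, where $b_j=\mu_j-\sigma>0$. Define
$$
\Gamma(\boldsymbol r)=\min_{j<J}\ \min_{x\in[0,1]}\big\{b_j\mathrm{kl}(x,r_j)+b_J\mathrm{kl}(x,r_J)\big\}>0 .
$$

**Theorem 4 (Exponentially small regret).** *Fix a tight $\boldsymbol\mu$.*

*(i) One admissible policy has $\mathrm{Reg}_N(\boldsymbol r)\le e^{-N(\Gamma(\boldsymbol r)-o(1))}$ for every $\boldsymbol r\in\mathcal R$. Every admissible policy whose regret tends to zero on all of $\mathcal R$ has $\mathrm{Reg}_N(\boldsymbol r)\ge e^{-N(\Gamma(\boldsymbol r)+o(1))}$ on $\mathcal R$.*

*(ii) One DT policy has regret $e^{-\Omega(N)}$ for every $\boldsymbol r\in\mathcal R$.*

*(iii) If $\boldsymbol r,\boldsymbol r'\in\mathcal R$ have different worst servers, every CT policy has $\liminf_N[\mathrm{Reg}_N(\boldsymbol r)+\mathrm{Reg}_N(\boldsymbol r')]>0$.*

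## 5 Conclusion

Under hard capacities, the execution rule limits what any estimator can achieve. For selective capacities, DT raises the minimax exponent from $1/2$ to $2/3$, and averaging about $N^{1/4}\sqrt{\log N}$ LP solutions is what is needed to undo this. For tight capacities, the ability of DT to make up earlier shortfalls becomes an advantage over CT.

We have not optimized the dependence on $\boldsymbol\mu$ in Theorem 2. Windows between $\sqrt N$ and $N$, the best exponent within $\Pi_1$, and the corresponding classification for heterogeneous customers remain open.

## References

V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 32(11), 1987.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

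P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.

M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65(3), 2018.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

A. Burnetas, O. Kanavetas, and M. Katehakis. Optimal data driven resource allocation under multi-armed bandit observations. arXiv:1811.12852, 2018.

R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

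R. Degenne, H. Shao, and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

Z. Wang and W. You. A multi-armed bandit approach to online resource allocation for service platforms. Preprint.

# Appendix

## A Proofs for UCB-DT

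If $k+\ell=J$, then
$$
\frac{k(\ell-1)}{(k+1)\ell}=1-\frac{J}{(k+1)\ell}. \tag{4}
$$
The maximum of (4) over $1\le k<J$ is $\kappa_J$. Since $\lfloor(J+1)^2/4\rfloor\ge J(J+2)/4$, we also have $\kappa_J\ge(J-2)/(J+2)$.

### A.1 Lower bound in Theorem 1

Choose $k$ and $\ell$ to maximize (4). Take $\ell$ bad servers with mean $0$ and capacity $N$. Take $k$ good servers with mean $1$ and capacity
$$
gN=\Big\lfloor\frac{(\ell-1)N}{(k+1)\ell}\Big\rfloor .
$$
If this integer is zero, then $\kappa_JN<k$ and there is nothing to prove.

As long as each good server has one observation, the good servers have the largest scores. The LP saturates them and gives $1-kg$ to a least-used bad server. That server has deficit at least $n(1-kg-1/\ell)\ge ng$, while each good server has deficit $ng-1$. By induction, no good server is selected after initialization. The regret is $kgN-k\ge\kappa_JN-2k$.

For fixed $N$ and capacities, regret is continuous in $\boldsymbol r$. Requiring distinct means therefore does not change the supremum. □

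### A.2 Upper bound in Theorem 1

Order the means decreasingly. Summation by parts gives
$$
L=\sum_{k<J}(r_k-r_{k+1})G_k,\qquad G_k=\min\Big\{N,\sum_{i\le k}c_i\Big\}-\sum_{i\le k}N_i^N .
$$
Put $\Delta=(\log N/N)^{1/3}$. Indices with $r_k-r_{k+1}<\Delta$ contribute at most $J\Delta N$. Fix any other $k$, and let $\ell=J-k$.

Call a round *exceptional* if it is an initialization round, or if it selects some $j>k$ whose score is at least that of some $i\le k$. Let $Z$ count these rounds.

By Hoeffding's inequality and a union bound over sample counts, all empirical means in round $n$ are within their confidence radii except with probability $2J(n-1)^{-3}$. When they are, a server $j>k$ with more than $8\log N/\Delta^2$ observations scores strictly below every $i\le k$. Hence $\mathbb E[Z]=O(J\log N/\Delta^2)$. It remains to prove the pathwise bound
$$
G_k\le\kappa_JN+\ell+Z. \tag{5}
$$

If a nonexceptional round selects $j>k$, then $p_j^n>0$ by (1), so the LP saturates all of $[k]$. Let $\delta=1-\sum_{i\le k}\mu_i$. If $\delta\le0$, no such round exists and $G_k\le Z$.

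Assume $\delta>0$, and put $A=\sum_{i\le k}N_i^N=(1-\delta)N-G_k$. For $j>k$, let $t$ be its last nonexceptional selection, and set $y_j=N_j^{t-1}$. Set $y_j=0$ if there is no such selection. Then
$$
\sum_{j>k}y_j\ge N-A-\ell-Z. \tag{6}
$$
In round $t$, we have $p_j^t\le\delta$, and the deficit of $j$ is at least the average deficit on $[k]$. With $A_t=\sum_{i\le k}N_i^{t-1}\le A$, this gives
$$
ky_j\le t\big((k+1)\delta-1\big)+A_t. \tag{7}
$$

**Case 1: $(k+1)\delta\ge1$.** Using $t\le N$ in (7) gives $ky_j\le k\delta N-G_k$. The right side is nonnegative, so this holds for every $j>k$. Summing and applying (6),
$$
JG_k\le k(\ell-1)\delta N+k(\ell+Z).
$$
Since $\delta N\le N-G_k$, we obtain $(k+1)\ell G_k\le k(\ell-1)N+k(\ell+Z)$. Now (4) gives (5).

**Case 2: $(k+1)\delta<1$.** Using $t\ge A_t+y_j$ in (7) gives $y_j\le\delta A/(1-\delta)$. Put $u=1+(\ell-1)\delta$. By (6), $A\ge(N-\ell-Z)(1-\delta)/u$, and so
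$$
G_k\le N\frac{(1-\delta)(u-1)}{u}+\ell+Z .
$$
The coefficient of $N$ is zero if $\ell=1$. Otherwise it equals
$$
\frac{\ell+1-u-\ell/u}{\ell-1}\le\frac{\sqrt\ell-1}{\sqrt\ell+1}\le\frac{J-2}{J+2}\le\kappa_J,
$$
where we used $\sqrt\ell\le\sqrt{J-1}\le J/2$. This proves (5).

Since $\sum_k(r_k-r_{k+1})\le1$, the regret is at most $\kappa_JN+J\Delta N+O(J\log N/\Delta^2)$, as claimed. □

## B Proofs for the Minimax Rates

In this appendix, implied constants depend only on $\boldsymbol\mu$.

### B.1 Lower bounds in Theorem 2

Suppose that $\boldsymbol r^-$ and $\boldsymbol r^+$ differ only at server $j$, whose means are $1/2-\Delta$ and $1/2+\Delta$ with $\Delta\le1/4$. The chi-square divergence for one reward is $16\Delta^2/(1-4\Delta^2)\le22\Delta^2$. If an event $A$ depends on server $j$ only through its first $m$ rewards, Cauchy–Schwarz gives
$$
\mathbb P^+(A)\ge\mathbb P^-(A)^2e^{-22m\Delta^2}. \tag{8}
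$$

**All admissible policies.** On $\mathcal P$, the coordinate $p_1$ ranges over an interval $[x,y]$ with $x<y$. Give server 1 the means $1/2\pm\Delta$, where $\Delta=1/(5\sqrt N)$, and give all other servers mean $1/2$. Let $A=\{N_1^N\le N(x+y)/2\}$.

The loss is at least $\Delta N(y-x)/2$ on $A$ under $\boldsymbol r^+$, and on $A^c$ under $\boldsymbol r^-$. By (8), either $\mathbb P^-(A^c)\ge1/2$ or $\mathbb P^+(A)\ge1/(4e)$. The worst-case regret is therefore $\Omega(\sqrt N)$.

**Tracking with selective capacities.** Choose a vertex $\boldsymbol v$ with support $F\cup\{k\}$, where $F\ne\emptyset$ is saturated, $k\notin F$, and some server $j$ is unused. Give mean $1$ to $F$, mean $1/2$ to $k$, means $1/2\pm\Delta$ to $j$, and mean $0$ to the rest. Fix $i\in F$ and put $D=c_i-N_i^N$. Comparing with the feasible allocations $\boldsymbol v$ and $\boldsymbol v+a(\boldsymbol e_j-\boldsymbol e_k)$, the two losses satisfy
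$$
L^-\ge D/2+\Delta N_j^N,\qquad L^+\ge\Delta(aN-N_j^N). \tag{9}
$$
Set
$$
B=\frac Nw,\qquad\Delta=\Big(\frac{\log2w}{33KaB}\Big)^{1/3},\qquad h=\frac{aB\Delta}2,\qquad m=3Kh.
$$
Then $22m\Delta^2=\log 2w$. For large $N$, uniformly in $w\le\sqrt N$, we have $h\ge1$ and $\Delta\le1/(3K)$. In particular, $m\le aB/2$.

We claim that $L^-<h$ implies the event $A=\{N_j^N\le m\}$. Indeed, (9) then gives $K(D+1)\le m$ and $N_j^N<aB/2$. In the first case of Lemma 1, $N\le m$. In the second case, $N_j^N$ is within $m$ of $Np_j^n$, which is either zero or at least $aB$. The latter would force $N_j^N\ge aB/2$, so the claim follows.

If $\mathrm{Reg}_N(\boldsymbol r^-)\le h/2$, Markov's inequality gives $\mathbb P^-(A)\ge1/2$. Whether server $j$ receives more than $m$ tasks is decided using at most its first $\lfloor m\rfloor$ rewards. Thus (8) gives $\mathbb P^+(A)\ge1/(8w)$. On $A$, (9) gives $L^+\ge\Delta aN/2=wh$, so $\mathrm{Reg}_N(\boldsymbol r^+)\ge h/8$.

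In either case, the worst-case regret is at least $h/8=\Omega(B^{2/3}(\log2w)^{1/3})$. □

### B.2 Steering the tracking rule

**Lemma 2.** *If tracking uses the target $\boldsymbol p$ in rounds $t+1,\dots,n$, then*
$$
\sum_j(np_j-N_j^n)^+\le J+\sum_j(N_j^t-np_j)^+ .
$$

*Proof.* By (1), $N_j^n\le\max\{N_j^t,np_j+1\}$. The positive and negative parts of $(N_j^n-np_j)_j$ have equal sums. □

Let $q=\lceil3/a\rceil$. Suppose that the estimator outputs the same vertex $\boldsymbol v$ in rounds $t+1,\dots,qt$, where $t\ge w+J$. The target equals $\boldsymbol v$ from round $t+w$ through round $qt$. Lemma 2 then gives
$$
N_j^{qt}\ge aqt-J-(t+w)\ge t\qquad\text{whenever }v_j>0. \tag{10}
$$

### B.3 Upper bound in Theorem 2

Put $B=N/w$ if $\boldsymbol\mu$ is selective, and $B=0$ otherwise. Define
$$
R=\sqrt N+B^{2/3}(\log2w)^{1/3},\qquad m_\ell=q^{V\ell}(\lceil R\rceil+J),\qquad\varepsilon_\ell=\frac{2R}{m_\ell+B}.
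$$
We construct a policy with regret $O(R)$.

If $\boldsymbol\mu$ is selective and $w<4V$, let $\ell^*=0$. Otherwise, let $\ell^*$ be the largest integer with $m_{\ell^*+1}\le aN/(8V)$. It is nonnegative for large $N$ because $R=O(N^{2/3})$. In both cases, $N\varepsilon_{\ell^*}=O(R)$.

**Exploration.** Output any vertex in the first $m_0$ rounds, and declare all vertices active. Phase $\ell=0,\dots,\ell^*$ consists of the rounds in $(m_\ell,m_{\ell+1}]$. Split it into $V$ intervals of the form $(t,qt]$. Output one active vertex throughout each interval, using every active vertex at least once.

By (10), each server used by an active vertex then has at least $m_\ell$ observations. Estimate the value of each active vertex from the means $\bar Y_{j,m_\ell}$. Keep the vertices whose estimates are within $2\varepsilon_\ell$ of the largest.

**Commitment.** Let $\boldsymbol v^*$ be a final survivor, and let $\ell(\boldsymbol v)$ be the last phase in which $\boldsymbol v$ was active. After round $t^*=m_{\ell^*+1}$, repeat a fixed list of $w$ vertices.

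If $\boldsymbol\mu$ is selective, each $\boldsymbol v\ne\boldsymbol v^*$ with $\ell(\boldsymbol v)\ge1$ occupies
$$
k_{\boldsymbol v}=\big\lceil w\,m_{\ell(\boldsymbol v)+1}/(aN)\big\rceil
$$
positions in the list. Such vertices exist only if $w\ge4V$, so they occupy at most $V+w/8\le w/2$ positions in total. The remaining positions hold $\boldsymbol v^*$. If $\boldsymbol\mu$ is not selective, every position holds $\boldsymbol v^*$. From round $t^*+w$ onward, the target is the average $\boldsymbol p$ of the list.

**Estimation error.** Define
$$
\eta_\ell=\max_j|\bar Y_{j,m_\ell}-r_j|,\qquad g_\ell=2\eta_\ell\mathbb 1(\eta_\ell>\varepsilon_\ell),\qquad G=\sum_{\ell\le\ell^*}g_\ell .
$$
The test after phase $\ell$ lowers the best true value among active vertices by at most $g_\ell$. Each survivor is within $2\varepsilon_\ell+2\eta_\ell\le4\varepsilon_\ell+g_\ell$ of the best vertex entering that phase. Hence
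$$
\operatorname{gap}(\boldsymbol v)\le G+4\varepsilon_\ell\qquad\text{for every survivor }\boldsymbol v\text{ of phase }\ell. \tag{11}
$$
Cauchy–Schwarz and Hoeffding's inequality give $\mathbb E[g_\ell]\le2Jm_\ell^{-1/2}e^{-m_\ell\varepsilon_\ell^2}$. There are two ranges.

- If $m_\ell\le B$, then $m_\ell\varepsilon_\ell^2\ge R^3/B^2\ge\log2w$, so $N\mathbb E[g_\ell]\le JB/\sqrt{m_\ell}$.
- If $m_\ell>B$, then $m_\ell\varepsilon_\ell^2\ge N/m_\ell$, so $N\mathbb E[g_\ell]\le2J\sqrt{m_\ell}$.

Summing the two geometric series yields
$$
N\mathbb E[G]=O(B/\sqrt R+\sqrt N)=O(R). \tag{12}
$$

**Execution error.** Let $t_j\ge m_1$ be the end of the last phase in which an active vertex uses server $j$. Its target is zero in rounds $t_j+w,\dots,t^*$. By (1),
$$
N_j^{t^*+w}\le t_j+2w. \tag{13}
$$

First suppose that $\boldsymbol\mu$ is selective or that $\boldsymbol v^*$ has full support. If $v_j^*>0$, then $Np_j\ge aN/2\ge t_j$. If $v_j^*=0$ and $t_j>m_1$, the choice of $k_{\boldsymbol v}$ again gives $Np_j\ge t_j$. Every other server has $t_j=m_1=O(R)$.

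Lemma 2 and (13) now give $L\le N\operatorname{gap}(\boldsymbol p)+O(R)$. By (11),
$$
N\operatorname{gap}(\boldsymbol p)\le NG+4N\varepsilon_{\ell^*}+4\sum_{\boldsymbol v}\Big(\frac{m_{\ell(\boldsymbol v)+1}}a+B\Big)\varepsilon_{\ell(\boldsymbol v)-1}=NG+O(R),
$$
where the sum runs over the listed vertices other than $\boldsymbol v^*$.

In the remaining case, $\boldsymbol\mu$ is not selective and $\boldsymbol v^*=\boldsymbol e_k$ for some $k$. Then either $J=2$ or all shares are at least one. In both situations, a vertex that uses $j\ne k$ is supported on $\{j,k\}$.

For $j\ne k$ with $t_j>m_1$, choose such a vertex $\boldsymbol v$ with $t_j=m_{\ell(\boldsymbol v)+1}$. Then
$$
v_j(r_k-r_j)\le\operatorname{gap}(\boldsymbol v)\le G+4\varepsilon_{\ell(\boldsymbol v)-1}.
$$
No server other than $k$ is selected after round $t^*+w$. Hence (13) gives
$$
L=N\operatorname{gap}(\boldsymbol e_k)+\sum_{j\ne k}(r_k-r_j)N_j^N=O(NG+R).
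$$

In both cases, (12) gives $\mathbb E[L]=O(R)$. Taking $w=\lfloor\sqrt N\rfloor$ also proves the upper bound for unrestricted policies. □

## C Proofs for the Logarithmic Constants

Fix $\boldsymbol r\in\mathcal R$. Implied constants may now depend on $\boldsymbol r$. Put $n_1=\lfloor(1-a/2)N\rfloor$ and $T^n=\sum_{j>s}N_j^n$.

### C.1 Lower bounds in Theorem 3

We need a version of the Lai–Robbins argument showing that exploration occurs well before the end of the horizon.

**Lemma 3.** *For a consistent admissible policy, $j>s$, and $\varepsilon\in(0,1)$,*
$$
\mathbb P\big(N_j^{n_1}\ge m\big)\to1,\qquad\text{where } m=\frac{(1-\varepsilon)\log N}{\mathrm{kl}(r_j,r_s)}.
$$

*Proof.* Obtain $\boldsymbol r'\in\mathcal R$ by replacing $r_j$ with some $x>r_s$ such that $\mathrm{kl}(r_j,x)\le(1+\varepsilon)\mathrm{kl}(r_j,r_s)$. The unique optimum for $\boldsymbol r'$ gives server $j$ a share of at least $a$.

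On $A=\{N_j^{n_1}<m\}$, we have $N_j^N\le aN/2+m+1$, so the loss under $\boldsymbol r'$ is $\Omega(N)$. Consistency gives $\mathbb P'(A)=o(N^{\gamma-1})$ for every $\gamma>0$.

The event $A$ depends on server $j$ only through its first $\lceil m\rceil$ rewards. By the law of large numbers, their log-likelihood ratio is at most $(1-\varepsilon^2/2)\log N$ with $\mathbb P$-probability tending to one. Therefore $\mathbb P(A)\le o(1)+N^{1-\varepsilon^2/2}\mathbb P'(A)\to0$. □

Lemma 3 and (3) prove the lower bound in part (i).

For part (ii), work on the event $\{L\le N^{1/4}\}$, whose probability tends to one. By (3), both $T^N$ and $D_i=c_i-N_i^N$, for $i<s$, are $O(N^{1/4})$.

Fix $i<s$. For large $N$, Lemma 1 shows that its last selection occurs in a round $n>n_1$, and that $Np_j^n=O(N^{1/4})$ for all $j>s$. A positive value of $Np_j^n$ is at least $aN/w\ge a\sqrt N$. Thus $p_j^n=0$ for all $j>s$.

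The deficits on $[s]$ in that round therefore sum to $1+T^{n-1}$. Each is at most $D_i+1$, so $D_i\ge T^{n_1}/s-1$. Substituting in (3) gives
$$
L\ge\sum_{j>s}(\bar r-r_j)N_j^{n_1}-J .
$$
Lemma 3 completes the proof. □

### C.2 Upper bounds in Theorem 3

Both policies begin with one visit to each server. A server with $t$ observations has score
$$
U_{j,t}=\max\{x\in[0,1]:t\,\mathrm{kl}(\bar Y_{j,t},x)\le\log N\}.
$$
The policy for part (i) selects the available server with the largest score. The policy for part (ii) passes the scores to the LP and applies DT.

Fix $\varepsilon>0$ smaller than $r_J$ and smaller than half of every gap. Let $t_0=\lceil\log^2N\rceil$. Let $\mathcal E$ be the event that, for every $j$,
$$
U_{j,t}\ge r_j-\varepsilon\ \text{ for all }t\ge1,\qquad U_{j,t}\le r_j+\varepsilon\ \text{ for all }t\ge t_0 .
$$
For $y\le r_j-\varepsilon$, we have $\mathrm{kl}(y,r_j)\ge\mathrm{kl}(y,r_j-\varepsilon)+2\varepsilon^2$. By Chernoff's bound, the first condition fails at count $t$ with probability at most $e^{-2t\varepsilon^2}/N$. By the inequalities of Pinsker and Hoeffding, the second fails at count $t\ge t_0$ with probability at most $e^{-t\varepsilon^2/2}$ for large $N$. Hence $\mathbb P(\mathcal E^c)=O_\varepsilon(1/N)$, and $\mathcal E^c$ contributes $O_\varepsilon(1)$ to the regret and to every expected count.

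On $\mathcal E$, a server with at least $t_0$ observations scores strictly below every better server.

**Exploration counts.** The servers in $[s]$ have total capacity at least $N$. After initialization, either policy therefore selects $j>s$ only if its score is at least that of some server in $[s]$. On $\mathcal E$, this requires $U_{j,t}\ge r_s-\varepsilon$.

That inequality forces either $\bar Y_{j,t}>r_j+\varepsilon$ or $t\le\log N/\mathrm{kl}(r_j+\varepsilon,r_s-\varepsilon)$. The first alternative holds for $O_\varepsilon(1)$ values of $t$ in expectation. Letting $\varepsilon\downarrow0$, both policies satisfy
$$
\limsup_N\frac{\mathbb E[N_j^N]}{\log N}\le\frac1{\mathrm{kl}(r_j,r_s)},\qquad j>s. \tag{14}
$$

**Part (i).** Suppose that, on $\mathcal E$, some $i<s$ is never exhausted. Every worse server then receives at most $t_0$ tasks, so $N\le\sum_{k\le i}c_k+Jt_0$. This is impossible for large $N$. The first sum in (3) thus vanishes on $\mathcal E$, and (14) gives the constant $C^*$.

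**Part (ii).** Work on $\mathcal E$. A server with at least $t_0$ observations is ranked below all better servers, so its target satisfies $p_j^n\le p_j^*$. By (1), $N_j^n\le np_j^*+t_0$ for all $j$ and $n$. Since the counts sum to $n$,
$$
np_j^*-Jt_0\le N_j^n\le np_j^*+t_0 . \tag{15}
$$
In particular, the policy is consistent. Lemma 3 and (14) then give $\mathbb E[T^N-T^{n_1}]=o(\log N)$.

For $n>n_1$ and large $N$, (15) shows that every server in $[s]$ has at least $t_0$ observations and deficit at most $Jt_0+1$. A server $j>s$ with a positive target has deficit at least $an-t_0$, which is larger. Whenever a server in $[s]$ is selected after round $n_1$, the target is therefore supported on $[s]$, and so equals $\boldsymbol p^*$.

By (15), each $i\le s$ is selected after round $n_1$. At its last selection, its deficit is at least the average deficit on $[s]$. Thus
$$
x_i:=Np_i^*-N_i^N\ge T^{n_1}/s-1.
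$$
Since $\sum_{i\le s}x_i=T^N$ and $r_i\le1$, we obtain
$$
L=\sum_{i\le s}r_ix_i-\sum_{j>s}r_jN_j^N\le\sum_{j>s}(\bar r-r_j)N_j^N+(T^N-T^{n_1})+s .
$$
Taking expectations and applying (14) gives the constant $C^{\rm DT}$. □

## D Proofs for Tight Capacities

Here $s=J$. By (3), the loss is zero exactly when $N_J^N=b_JN$. Otherwise it is at least $r_{J-1}-r_J$.

**Proof of Theorem 4(i).** For the upper bound, give $b_jN$ tasks to each server $j$. Then exhaust every server except one with the smallest sample mean. A loss occurs only if $\bar Y_{j,b_jN}\le\bar Y_{J,b_JN}$ for some $j<J$.

The two sample means take a given pair of values $(x,y)$ with probability at most $\exp\{-N[b_j\mathrm{kl}(x,r_j)+b_J\mathrm{kl}(y,r_J)]\}$. By convexity, the minimum of the bracket over $x\le y$ is attained at $x=y$. There are at most $(N+1)^2$ pairs, so the regret is at most $JN(N+1)^2e^{-N\Gamma(\boldsymbol r)}$.

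For the lower bound, let $(j,x)$ attain $\Gamma(\boldsymbol r)$. Then $r_J<x<r_j$. Moreover, $x\le r_k$ for every $k\notin\{j,J\}$, since otherwise the pair $(k,r_k)$ would give a smaller value. For small $\eta>0$, define $\boldsymbol r'\in\mathcal R$ by setting $r_j'=x-2\eta$ and $r_J'=x-\eta$ and leaving the other means unchanged. Its worst server is $j$.

Let $A$ be the event that server $J$ receives task number $b_JN+1$ while server $j$ has at most $b_jN$ tasks. Zero loss under $\boldsymbol r'$ implies $A$, so vanishing regret gives $\mathbb P'(A)\to1$. The event $A$ depends on these two servers only through their first $b_jN$ and $b_JN$ rewards. The data-processing inequality yields
$$
\mathbb P'(A)\log\frac1{\mathbb P(A)}-\log2\le N\big[b_j\mathrm{kl}(r_j',r_j)+b_J\mathrm{kl}(r_J',r_J)\big].
$$
Finally, $\mathrm{Reg}_N(\boldsymbol r)\ge(r_{J-1}-r_J)\mathbb P(A)$. Let $N\to\infty$ and then $\eta\downarrow0$. □

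**Proof of Theorem 4(ii).** Output any fixed vertex for the first $t=\lfloor aN\rfloor$ rounds. It has full support, so Lemma 2 gives every server at least $m=\lfloor at\rfloor-J$ observations. Thereafter, output a vertex $\boldsymbol p$ that is optimal for $(\bar Y_{j,m})_j$. By Hoeffding's inequality, $\boldsymbol p=\boldsymbol p^*$ except with probability $e^{-\Omega(N)}$.

We have $N_j^t\le t\le Np_j$, and each $Np_j$ is an integer. By (1), $N_j^N\le Np_j$ for every $j$. Both sides sum to $N$, so equality holds. The loss is therefore zero whenever $\boldsymbol p=\boldsymbol p^*$. □

**Proof of Theorem 4(iii).** Let $n_0=J\lceil1/\sigma\rceil$. In the first $n_0$ rounds, some vertex $\boldsymbol\mu-\sigma\boldsymbol e_k$ is output at least $1/\sigma$ times. Let $\hat k$ be the smallest such $k$. Its cumulative target never exceeds $c_{\hat k}-1$. By (1), server $\hat k$ is not exhausted when $N$ is large. By (3), the loss is at least the smallest gap unless $\hat k$ is the worst server.

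The index $\hat k$ depends on at most $n_0$ rewards from each server. Hence $\mathbb P_{\boldsymbol r}(\hat k\ne J)\ge\theta\,\mathbb P_{\boldsymbol r'}(\hat k\ne J)$ for some $\theta\in(0,1]$ independent of $N$. It follows that
$$
\mathbb P_{\boldsymbol r}(\hat k\ne J)+\mathbb P_{\boldsymbol r'}(\hat k=J)\ge\theta .
$$
Server $J$ is worst under $\boldsymbol r$ but not under $\boldsymbol r'$, so the sum of the two regrets is bounded away from zero. □
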